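# Beyond Orthogonal Random Features: Quaternion Features and Optimality Among All Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Random Features (ORF) approximate the Gaussian kernel on $\mathbb R^d$ by the sines and cosines of $D$ orthogonal projections. We show that their leading-order variance is not optimal when $D<d$. Replacing sine–cosine pairs by products of quaternion exponentials gives Quaternion Orthogonal Random Features (QORF), which are exactly unbiased and have the output dimension and order of cost of ORF. For every limiting ratio $D/d\in(0,1)$ their variance is smaller at every positive distance, and the saving reaches at least 25% as the distance tends to zero. We also prove a lower bound for arbitrary feature maps, which may be biased, unnormalized or discontinuous. It shows that at $D=d$ ORF is asymptotically optimal at every distance, including the constant. For multiples $D$ of $d$ with $D=o(d^2)$, ORF is within a factor two of optimal.

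## 1 Introduction

A random feature map $\phi:\mathbb R^d\to\mathbb R^n$ replaces a kernel $K$ by the estimate $\hat K(x,y)=\phi(x)^T\phi(y)$. Later computations are paid for per coordinate of $\phi$, so one wants the smallest error for a given $n$. We study the Gaussian kernel with unit bandwidth, and write
$$z=\|x-y\|,\qquad u=z^2,\qquad K=K(x,y)=e^{-u/2}.$$

Random Fourier Features (RFF) [1] use the $n=2D$ coordinates $\cos(w_i^Tx)/\sqrt D$ and $\sin(w_i^Tx)/\sqrt D$, with independent $w_i\sim N(0,I_d)$. Their variance is $(1-e^{-u})^2/(2D)$. Yu et al. [2] take instead $w_i=s_iq_i$, where the $q_i$ are rows of a Haar orthogonal matrix $\mathbf Q$ and the $s_i$ are independent $\chi_d$ variables. Their main theorem states that this estimator, ORF, is unbiased, and that for $D\le d$
$$\operatorname{Var}(K_{\rm ORF})\le\frac1{2D}\Big((1-e^{-u})^2-\frac{D-1}d\,u^2e^{-u}\Big)+\frac{f(z)}{d^2}$$
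for some function $f$. The bound is asymptotically exact for ORF. If $d\to\infty$ and $D/d\to\beta\in(0,1]$, then
$$2D\operatorname{Var}(K_{\rm ORF})\to V_\beta(z):=(1-e^{-u})^2-\beta u^2e^{-u}.\tag{1}$$

This leaves two questions.

- Can an unbiased map with $2D$ coordinates beat $V_\beta$ at all distances at once?
- How much can any map with $2D$ coordinates gain?

Section 3 answers the first question affirmatively for every $\beta<1$. ORF discards $d-D$ rows of $\mathbf Q$, and QORF uses some of them without adding output coordinates. Section 4 gives two further constructions, for small $D/d$ and for $D>d$. Section 5 addresses the second question. It shows that the largest possible gain is of order exactly $1-\beta$ for each $z>0$, and in particular is zero at $D=d$.

## 2 Related Works

Choromanski et al. [3] extended the analysis of ORF to other radial kernels. Demni and Kadri [4] computed the exact moments of its fixed-norm variant. The optimality results of [3, 5, 6] concern the joint law of the frequencies, with the sine–cosine form held fixed.

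The closest improvement on ORF for $D\le d$ is the pairwise norm coupling of Reid et al. [6]. It changes $O(D)$ of the $D^2$ covariances between features, each of which tends to zero with $d$, so it leaves the limit (1) unchanged. Spherical–radial quadrature rules [7, 8] also use trigonometric features, and share radii between directions as we do. Table 1 compares the methods.

| Method | $\beta=1/2$ | $\beta=2/3$ | $\beta=1$ |
|---|---|---|---|
| RFF [1] | 0.400 | 0.400 | 0.400 |
| ORF [2], with or without norm coupling [6] | 0.216 | 0.154 | 0.032 |
| **QORF** | **0.170** | **0.126** | 0.032 |
| **Lower bound for all maps** | **0.080** | **0.064** | **0.032** |

*Table 1: Limit of $2D$ times the mean squared error at $z=1$, evaluated from the formulas. QORF uses chains of length 4 for $\beta=1/2$ and length 3 for $\beta=2/3$. It equals ORF at $\beta=1$.*

Lower bounds on the dimension of general feature maps are known [9, 10]. They come from nearly orthogonal point sets, through results such as Alon's rank bound [11]. They give orders of magnitude, and do not identify the constant or its dependence on $z$ and $D/d$.

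Several of our tools are borrowed. Alternating products in $SU(2)$ underlie the Golay–Rudin–Shapiro polynomials, whose moments Rodgers [12] studied through representations of that group. Such products also appear as data-encoding quantum circuits [13]. The lower bound uses heat-semigroup interpolation [14], a truncation in the style of Kadec and Pełczyński [15], and a Perron–Frobenius type positivity argument. The threshold $n=2d$ parallels the classical Cartan–Otsuki theorem that flat $d$-space has no smooth isometric immersion in a sphere of dimension below $2d-1$. We do not use that theorem.

## 3 Quaternion Orthogonal Random Features

Assume $2\le D\le d$. Let $c_d(z)$ be the covariance of $\cos(w_1^T(x-y))$ and $\cos(w_2^T(x-y))$ for two ORF frequencies, so that
$$\operatorname{Var}(K_{\rm ORF})=\frac{(1-e^{-u})^2}{2D}+\frac{D-1}D\,c_d(z).\tag{2}$$

**Lemma 1** (Appendix A.1). *We have $c_d(z)\ge-\dfrac{(1-e^{-u})^2}{2(d-1)}$. As $d\to\infty$, $d\,c_d(z)\to-\frac12u^2e^{-u}$, locally uniformly in $z$.*

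We first generalize the sine–cosine pair. A *block* with $p$ angles and $m$ outputs consists of a possibly random trigonometric polynomial $\psi:(\mathbb R/2\pi\mathbb Z)^p\to S^{m-1}$ and fixed weights $\lambda_1,\dots,\lambda_p>0$. We require that every frequency $\epsilon\in\mathbb Z^p$ occurring in $\psi$ satisfy
$$\textstyle\sum_i\lambda_i\epsilon_i^2=1.\tag{3}$$
Its normalized variance is
$$v(z)=m\operatorname{Var}\big(\psi(\omega)^T\psi(\omega+\Delta)\big),$$
where $\psi$, the uniform point $\omega$ of the torus, and the coordinates $\Delta_i\sim N(0,\lambda_iu)$ are independent. The *circle* $(\cos\theta,\sin\theta)$ is a block with $v=(1-e^{-u})^2$.

Take independent blocks $\psi_b$ with at most $d$ angles in total, and put $n=\sum_bm_b$. Give each angle its own row $q_{b,i}$ of $\mathbf Q$ and its own uniform phase $\omega_{b,i}$. Give each block a radius $s_b\sim\chi_d$. All these choices are independent. Define
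$$\theta_{b,i}(x)=\omega_{b,i}+s_b\sqrt{\lambda_{b,i}}\;q_{b,i}^Tx,\qquad\phi(x)=\bigoplus_b\sqrt{m_b/n}\;\psi_b(\theta_b(x)).\tag{4}$$
With $D$ circles, this gives the ORF estimator.

**Lemma 2** (Appendix A.2). *The map (4) has unit norm and is unbiased. Its variance is*
$$\operatorname{Var}(\hat K)=\frac1{n^2}\sum_bm_bv_b(z)+\Big(1-\frac1{n^2}\sum_bm_b^2\Big)c_d(z).$$

The second term is the gain from orthogonality, so it remains to find blocks with smaller $v$ than the circle. Identify $\mathbb R^4$ with the quaternions, and let $\mathbf e_l=\mathbf i$ for odd $l$ and $\mathbf e_l=\mathbf j$ for even $l$. The *chain of length $p$* is
$$\psi(\theta)=e^{\theta_p\mathbf e_p}\cdots e^{\theta_2\mathbf e_2}e^{\theta_1\mathbf e_1},\qquad\lambda_1=\lambda_p=\frac1{2(p-1)},\quad\lambda_l=\frac1{p-1}\ \ (1<l<p).$$
Its frequencies lie in $\{\pm1\}^p$ and its weights sum to one, so (3) holds. For $p=3$ the four outputs are
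$$\big(\cos\theta_2\cos(\theta_3+\theta_1),\ \cos\theta_2\sin(\theta_3+\theta_1),\ \sin\theta_2\cos(\theta_3-\theta_1),\ \sin\theta_2\sin(\theta_3-\theta_1)\big).$$

Let $(\chi_l)$ be the stationary Markov chain on $\{0,1\}$ that always moves from 0 to 1, and moves from 1 to either state with probability $1/2$. Put
$$Y_p=\frac1{p-1}\sum_{l=1}^{p-1}\chi_l\chi_{l+1},\qquad g_p(z)=e^{-u}\big(2+e^{-u}-3\,\mathbb Ee^{-uY_p}\big).$$

**Lemma 3** (Appendix A.3). *The chain of length $p\ge3$ has $v=(1-e^{-u})^2-g_p(z)$. Moreover,*
$$g_p(z)\ge g_3(z)=\tfrac12K^2(1-K)^2.$$
*As $u\to0$, $g_p=a_pu^2+O(u^3)$, where $a_3=\frac18$, $a_4=\frac7{36}$, and $a_p\ge\frac13-\frac1{2(p-1)}$.*

QORF is the map (4) built from $B\le D/2$ chains and $D-2B$ circles. The chain lengths $p_b\ge3$ must satisfy $\sum_b(p_b-2)\le d-D$, so that $\mathbf Q$ has enough rows. The output dimension is $2D$. For bounded lengths, evaluation takes $O(Dd)$ time.

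**Theorem 1.** *QORF is an unbiased estimator of the Gaussian kernel, and for all $z$,*
$$\operatorname{Var}(K_{\rm QORF})=\operatorname{Var}(K_{\rm ORF})-\frac1{D^2}\sum_{b=1}^B\big(g_{p_b}(z)+2c_d(z)\big).\tag{5}$$
*Consequently,*
$$\operatorname{Var}(K_{\rm QORF})\le\operatorname{Var}(K_{\rm ORF})-\frac B{D^2}(1-K)^2\Big(\frac{K^2}2-\frac{(1+K)^2}{d-1}\Big).$$

*Proof.* Apply Lemma 2 with $n=2D$. Here $\sum_bm_b^2=4D+8B$. By Lemma 3,
$$\sum_bm_bv_b=2D(1-e^{-u})^2-4\sum_{b=1}^Bg_{p_b}.$$
Subtracting (2) gives (5). The inequality follows from $g_p\ge g_3$ and $2c_d\ge-(1-K^2)^2/(d-1)$. ∎

So for $B\ge1$ and $z>0$, QORF has strictly smaller variance than ORF once $d>1+2(1+1/K)^2$. This covers $z\le1$ for $d\ge16$, and $z\le2$ for $d\ge142$. In high dimension the gain is of leading order.

**Corollary 1.** *Let $D/d\to\beta\in(0,1)$. With $B=\min(\lfloor D/2\rfloor,d-D)$ chains of length 3,*
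$$2D\operatorname{Var}(K_{\rm QORF})\to V_\beta(z)-\min\Big(\frac12,\frac{1-\beta}\beta\Big)K^2(1-K)^2.\tag{6}$$
*With chains of length 3, 4 or 7, chosen according to $\beta$ alone, the limit is at most the right side of (6) for every $z$, and*
$$\lim_{z\to0}\lim_{d\to\infty}\frac{\operatorname{Var}(K_{\rm QORF})}{\operatorname{Var}(K_{\rm ORF})}\le\frac34.$$

*Proof.* Equation (6) follows from (1), (5) and Lemma 1. Since $V_\beta=(1-\beta)u^2+O(u^3)$, the ratio bound needs a gain whose $u^2$ coefficient is at least $(1-\beta)/4$.

- For $\beta\ge1/2$, (6) gives the coefficient $\min\big(\frac18,\frac{1-\beta}{4\beta}\big)\ge\frac{1-\beta}4$.
- For $2/7\le\beta<1/2$, use $\lfloor D/2\rfloor$ chains of length 4. The coefficient is $\frac7{36}\ge\frac5{28}\ge\frac{1-\beta}4$.
- For $\beta<2/7$, use $\lfloor D/2\rfloor$ chains of length 7. The coefficient is at least $\frac14$.

In the last two cases the limiting gain is $g_p\ge g_3$, so the limit is at most that in (6). ∎

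For example, the small-distance ratio is $5/8$ at $\beta=2/3$.

## 4 Other Blocks

Lemma 2 is not tied to quaternions. When $D/d$ is small, larger blocks save more at small distances, at a higher evaluation cost.

**Theorem 2** (Appendix B.1). *Let $D/d\to\beta\in(0,1)$ and $\lambda=2\beta/(1+\beta)$. There are unbiased maps of the form (4), with $2D$ coordinates, for which $2D\operatorname{Var}(\hat K)$ converges to*
$$W_\beta(z)=1+e^{-u}\Big(e^{-\lambda u}-2-(1-\lambda)u+\tfrac12\lambda(1-\lambda)u^2-\beta u^2\Big).$$
*In particular, $W_\beta/V_\beta\to(1+2\beta)/(2+2\beta)$ as $z\to0$.*

When $D$ is a multiple of $d$, ORF concatenates independent copies, and $2D\operatorname{Var}(K_{\rm ORF})\to V_1(z)$. This too can be beaten, although our example gains little.

**Theorem 3** (Appendix B.2). *Let $D=8d$ with $d$ a multiple of 5. There are unbiased unit-norm maps with $2D$ coordinates such that*
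$$\lim_{z\to0}\lim_{d\to\infty}\operatorname{Var}(\hat K)/\operatorname{Var}(K_{\rm ORF})=616/625.$$

## 5 Optimality Among All Feature Maps

Now let $\phi_d:\mathbb R^d\to\mathbb R^n$, with $n=n(d)$, be any sequence of jointly measurable random maps. Call it *consistent* if for every fixed $T$,
$$\sup_{\|x-y\|\le T}\mathbb E\big(\hat K(x,y)-K(x,y)\big)^2\to0.$$
Some such condition is needed, since a constant map can be exact at one distance. Define the risk at distance $z$ by
$$\mathcal R_d(z)=\sup\Big\{\mathbb E\big(\hat K(x,y)-K(x,y)\big)^2:\ \big|\|x-y\|-z\big|\le d^{-1/4}\Big\}.$$
The limits in $d$ in the previous sections are locally uniform in $z$. Hence those maps are consistent, and $n\mathcal R_d(z)$ has the same limit as $n\operatorname{Var}(\hat K)$. Write
$$h(a)=\int_0^u(u-t)e^{-at}\,dt=\frac{e^{-au}-1+au}{a^2}.$$

**Theorem 4** (Appendix C). *Let $(\phi_d)$ be consistent and let $z>0$.*

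*(a) Suppose $n/d\to2\beta\in(0,\infty)$. Put $\gamma=\max(2\beta-1,0)$ and $\vartheta=1/\max(\gamma,1)$. Then*
$$\liminf_{d\to\infty}n\mathcal R_d(z)\ge L_\beta(z):=e^{-u}\big(h(-1)+\gamma\,h(\vartheta)-\beta u^2\big).$$

*(b) If $n=o(d^k)$ for an integer $k\ge1$, then*
$$\liminf_{d\to\infty}n\mathcal R_d(z)\ge e^{-u}\sum_{j\ge2k}\frac{u^j}{j!}.$$

The idea behind (a) is to bound the error below by the autocorrelation of $\nabla\phi\nabla\phi^T$. This $n\times n$ matrix has rank at most $d$, so it must fluctuate when $n>d$. Consistency limits how fast the fluctuations can decorrelate. At $D=d$, ORF meets both limits.

**Corollary 2.** *Fix $z>0$, and compare consistent maps with $2D$ coordinates by their asymptotic risk.*

*(i) If $D/d\to1$, every such map satisfies $\liminf2D\,\mathcal R_d(z)\ge V_1(z)$. Thus ORF with $D=d$ is optimal at every distance.*

*(ii) If $D/d\to\beta\in(0,1)$, the largest possible reduction of $V_\beta(z)$ lies between*
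$$\min\Big(\frac12,\frac{1-\beta}\beta\Big)K^2(1-K)^2\quad\text{and}\quad\min(1,2-2\beta)\,e^{-u}(e^{-u}-1+u).$$
*For $\beta\le1/2$, the maps of Theorem 2 are within $\beta u^2e^{-u}$ of the optimal limit.*

*(iii) If $D/d=\beta$ is a fixed integer, ORF is within a factor $2-1/\beta$ of optimal. It is within a factor 2 whenever $D$ is a multiple of $d$ and $D=o(d^2)$.*

*Proof.* We have $V_\beta=e^{-u}(h(-1)+h(1)-\beta u^2)$. For $\beta\le1$ this gives $V_\beta-L_\beta=(1-\gamma)e^{-u}h(1)$. Together with (6), this proves (i) and the first claim of (ii). For $\beta\le1/2$,
$$e^u(W_\beta-L_\beta)=e^{-\lambda u}-1+\lambda u+\tfrac12\lambda(1-\lambda)u^2\le\tfrac12\lambda u^2\le\beta u^2.$$

For (iii), let $\beta\ge1$ and $F(t)=e^t+\gamma e^{-\vartheta t}-2\beta$. Then $F(0)=F'(0)=0$ and $F''(t)=e^t+\vartheta e^{-\vartheta t}\ge(1+\vartheta)\cosh t$ for $t\ge0$. So $F(t)\ge(1+\vartheta)(\cosh t-1)$. Integrating against $(u-t)\,dt$ gives $L_\beta\ge\frac{1+\vartheta}2V_1$, and $2/(1+\vartheta)=2-1/\beta$. The last claim follows from Theorem 4(b) with $k=2$, since $V_1=2e^{-u}\sum_{j\ge4,\ j\text{ even}}u^j/j!$. ∎

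## 6 Conclusions

The leading-order variance of ORF can be lowered at every distance for every ratio $D/d\in(0,1)$, with no bias and no extra coordinates. At $D=d$, no consistent feature map can lower it at any distance. For the other fixed ratios our upper and lower bounds do not coincide, and the exact optimum remains open. The lower bound concerns the worst pair at a given distance in all of $\mathbb R^d$, so it does not restrict maps adapted to a bounded data set.

## Appendix A: Variance of Quaternion Orthogonal Random Features

### A.1 Proof of Lemma 1

The inequality says that (2) is nonnegative at $D=d$.

For the limit, sign symmetry gives $c_d+e^{-u}=\mathbb E\cos((w_1+w_2)^T(x-y))$. The vector $w_1+w_2$ is isotropic, and its squared length is $\chi^2_{2d}$. Expanding the cosine, as in [2], gives
$$c_d+e^{-u}=\sum_{j\ge0}\frac{(-u)^j}{j!}\,\Pi_j,\qquad\Pi_j=\prod_{i=0}^{j-1}\frac{d+i}{d+2i}.$$
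The quantity $d(1-\Pi_j)$ lies in $[0,j(j-1)/2]$ and tends to $j(j-1)/2$. Dominated convergence finishes the proof. ∎

### A.2 Proof of Lemma 2

The norm is $\sum_bm_b/n=1$. Write $\Gamma_b=\psi_b(\theta_b(x))^T\psi_b(\theta_b(y))$, so that $\hat K=\sum_b(m_b/n)\Gamma_b$.

The vector $s_b\mathbf Q(y-x)$ has law $N(0,uI_d)$. Hence $\theta_b(y)-\theta_b(x)$ has independent $N(0,\lambda_{b,i}u)$ coordinates. The point $\theta_b(x)$ is uniform and independent of this difference. Therefore $\operatorname{Var}(\Gamma_b)=v_b/m_b$.

By Parseval's identity, the average of $\Gamma_b$ over the phases $\omega_b$ is
$$\sum_\epsilon\|\hat\psi_b(\epsilon)\|^2\cos\big(w_{b,\epsilon}^T(y-x)\big),\qquad w_{b,\epsilon}=s_b\sum_i\epsilon_i\sqrt{\lambda_{b,i}}\,q_{b,i},$$
and the coefficients sum to one. By (3), each $w_{b,\epsilon}$ is $N(0,I_d)$, so $\mathbb E\Gamma_b=K$.

Distinct blocks have disjoint rows, independent radii and independent phases. So for $b\ne b'$, each pair $(w_{b,\epsilon},w_{b',\epsilon'})$ has the law of two ORF frequencies, and $\operatorname{Cov}(\Gamma_b,\Gamma_{b'})=c_d$. Summing the variances and covariances gives the formula. ∎

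### A.3 Proof of Lemma 3

**The variance.** A unit quaternion $q$ acts on the imaginary quaternions by the rotation $R(q):v\mapsto qv\bar q$, and $4(\operatorname{Re}q)^2=1+\operatorname{tr}R(q)$. The rotation $R_l(\theta)=R(e^{\theta\mathbf e_l})$ has axis $\mathbf e_l$ and angle $2\theta$. For $\Gamma=\operatorname{Re}\big(\psi(\omega+\Delta)\overline{\psi(\omega)}\big)$, independence of the angles gives
$$4\,\mathbb E\Gamma^2=1+\operatorname{tr}M_p,\qquad M_0=I_3,\qquad M_l=\mathbb E\big[R_l(\omega_l+\Delta_l)M_{l-1}R_l(\omega_l)^T\big].$$

Suppose $M_{l-1}$ is diagonal in the basis $\mathbf i,\mathbf j,\mathbf k$. Averaging over $\omega_l$ keeps its $\mathbf e_l$ entry and replaces the other two by their mean. Averaging over $\Delta_l$ then multiplies those two by $e^{-2\lambda_lu}$. So every $M_l$ is diagonal.

This recursion describes a walk on $\{\mathbf i,\mathbf j,\mathbf k\}$ started uniformly. At step $l$, a walker at $\mathbf e_l$ stays, and we set $\chi_l=0$. Otherwise it moves to a uniform choice of the two other axes, and we set $\chi_l=1$. Then
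$$\operatorname{tr}M_p=3\,\mathbb E\exp\Big(-2u\sum_l\lambda_l\chi_l\Big).$$
Since $\mathbf e_{l+1}\ne\mathbf e_l$ and $\mathbb P(\chi_1=1)=2/3$, the sequence $(\chi_l)$ is the stationary chain of Section 3. It has no two consecutive zeros, so $\chi_l+\chi_{l+1}=1+\chi_l\chi_{l+1}$. Our choice of weights therefore gives $2\sum_l\lambda_l\chi_l=1+Y_p$. Hence
$$v=4(\mathbb E\Gamma^2-e^{-u})=1+3e^{-u}\,\mathbb Ee^{-uY_p}-4e^{-u}=(1-e^{-u})^2-g_p.$$

**Comparison with $p=3$.** We have $\mathbb EY_p=1/3$. Direct enumeration gives the following laws.

- $Y_3$ takes the values $0,\frac12,1$ with probabilities $\frac12,\frac13,\frac16$.
- $Y_4$ takes the values $0,\frac13,\frac23,1$ with probabilities $\frac4{12},\frac5{12},\frac2{12},\frac1{12}$.

The first law gives $g_3=\frac12K^2(1-K)^2$.

A convex function $f$ on $[0,1]$ lies below its piecewise linear interpolant at $0,\frac12,1$. That interpolant is an affine function plus a nonnegative multiple of $(y-\frac12)_+$. Since
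$$\mathbb E(Y_4-\tfrac12)_+=\tfrac5{72}\le\tfrac6{72}=\mathbb E(Y_3-\tfrac12)_+,$$
we get $\mathbb Ef(Y_4)\le\mathbb Ef(Y_3)$. For any $p\ge3$, split the $p-1$ terms of $Y_p$ into consecutive runs of length two or three. Stationarity and Jensen's inequality give $\mathbb Ef(Y_p)\le\mathbb Ef(Y_3)$. Taking $f(y)=e^{-uy}$ proves $g_p\ge g_3$.

**Small distances.** Taylor expansion gives $a_p=\frac12(1-3\,\mathbb EY_p^2)=\frac13-\frac32\operatorname{Var}Y_p$. The laws above yield $a_3$ and $a_4$. The terms $\chi_l\chi_{l+1}$ have variance $\frac29$, and covariance $\frac1{18}(-\frac12)^{j-1}$ at lag $j\ge1$. Bounding the alternating sum by its first term gives $\operatorname{Var}Y_p\le\frac1{3(p-1)}$, and hence the bound on $a_p$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 2

For integers $M\ge2$ and $r\ge1$, put $m=2M$ and
$$\psi(\theta)=e^{\theta_{M+r}\Lambda_r}\cdots e^{\theta_{M+1}\Lambda_1}\,M^{-1/2}(\cos\theta_i,\sin\theta_i)_{i\le M}.$$
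The $\Lambda_j$ are independent Haar conjugates of a fixed skew-symmetric orthogonal $m\times m$ matrix, so $e^{\theta\Lambda_j}=\cos\theta\,I+\sin\theta\,\Lambda_j$. Give the first $M$ angles weight $\lambda$ and the others weight $(1-\lambda)/r$. Each frequency involves exactly one of the first $M$ angles and all the others, with entries $\pm1$. So (3) holds.

Let $\Gamma$ be the inner product of the outputs at $\omega$ and $\omega+\Delta$. Before any rotation is applied,
$$\mathbb E\Gamma^2-\frac1m=e^{-\lambda u}\Big(1+\frac{e^{-\lambda u}-2}m\Big).$$
One rotation changes the inner product of unit vectors $a,b$ to $\cos\Delta_j\,a^Tb+\sin\Delta_j\,a^T\Lambda b$. Here $\Lambda b$ is uniform on the unit sphere of $b^\perp$. Therefore each rotation multiplies $\mathbb E\Gamma^2-1/m$ by
$$1-\frac m{m-1}\mathbb E\sin^2\Delta_j=1-\frac m{2(m-1)}\big(1-e^{-2(1-\lambda)u/r}\big).$$
Let $M\to\infty$ with $M/r\to\beta/(1-\beta)$. The $r$th power of this factor is
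$$e^{-(1-\lambda)u}\Big(1-\frac{(1-\lambda)u}m+\frac{(1-\lambda)^2u^2}{2r}+O(m^{-2})\Big).$$
Since $\frac m{2r}(1-\lambda)\to\lambda/2$, we obtain $v=m(\mathbb E\Gamma^2-e^{-u})\to W_\beta+\beta u^2e^{-u}$.

Use $\lfloor\sqrt d\rfloor$ such blocks. Divide $D$ among their parameters $M$, and $d-D$ among their parameters $r$, as evenly as possible. Then $\sum_bm_b^2/n^2\to0$ and $nc_d\to-\beta u^2e^{-u}$, so Lemma 2 gives the limit $W_\beta$. Finally,
$$W_\beta=\frac{(1-\beta)(1+2\beta)}{2(1+\beta)}\,u^2+O(u^3),$$
which gives the stated ratio. ∎

### B.2 Proof of Theorem 3

Let $\Phi_\pm(\theta_1,\dots,\theta_4)\in\mathbb C^4\cong\mathbb R^8$ have entries $\frac12e^{i\epsilon\cdot\theta}$, indexed by the $\epsilon\in\{\pm1\}^4$ with $\epsilon_1=1$ and $\prod_l\epsilon_l=\pm1$. Take
$$\psi=(\cos\theta_0\,\Phi_+,\ \sin\theta_0\,\Phi_-),$$
with all five weights equal to $1/5$. This is a block with 16 outputs. The real inner product of $\Phi_\pm(\omega)$ and $\Phi_\pm(\omega+\Delta)$ is $\prod_{l=1}^4\cos\Delta_l\pm\prod_{l=1}^4\sin\Delta_l$. Hence
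$$\Gamma=\prod_{l=0}^4\cos\Delta_l+\cos(2\omega_0+\Delta_0)\prod_{l=1}^4\sin\Delta_l,$$
$$v=16e^{-u}\Big(\cosh^5\frac u5-1+\frac12e^{u/5}\sinh^4\frac u5\Big).$$
With $d/5$ blocks we have $n=16d/5$, and Lemmas 1 and 2 give
$$n\operatorname{Var}(\hat K)\to v-\tfrac85u^2e^{-u}=\tfrac{154}{1875}u^4+O(u^5).$$
Concatenating five independent copies, scaled by $1/\sqrt5$, gives $16d$ coordinates and preserves $n\operatorname{Var}(\hat K)$. Since $V_1=u^4/12+O(u^5)$, the ratio tends to $616/625$. ∎

## Appendix C: Proof of Theorem 4

Take $k=1$ in part (a), and set
$$\kappa=\lim\,(2k-1)!!\,n/d^k.$$
Thus $\kappa=2\beta$ in (a) and $\kappa=0$ in (b). We may pass to a subsequence along which $n\mathcal R_d(z)$ converges to its lower limit $\mathcal R$, and assume $\mathcal R<\infty$. We pass to further subsequences when needed. The symbol $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm.

### C.1 Reduction to a torus

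Consistency at $x=y$ bounds $\mathbb E|\phi(x)|^4$ uniformly in $x$ and in all large $d$. So the mean squared error is bounded uniformly over all pairs.

Restrict $\phi$ to the cube $[0,\ell)^d$ with $\ell=d^{k+1}$, and extend it periodically. From now on $\mathbb E$ also averages over a uniform point $x$ of the cube. Let $Z_t\sim N(0,\frac tdI_d)$ be independent of everything else, and define
$$P_tf(x)=\mathbb E_{Z_t}f(x+Z_t),\qquad T_t=e^tP_t.$$
For a random kernel $H$ that is invariant under simultaneous shifts by periods, put $\|H\|_{(t)}^2=\mathbb E|H(x,x+Z_t)|^2$.

Let $\Gamma(x,y)=\phi(x)^T\phi(y)$ for the periodic map, and let $\mathcal E=\Gamma-K$. The point $x+Z_t$ leaves the cube with probability at most $\sqrt{td}/\ell=o(1/n)$. By Gaussian concentration, $\big||Z_u|-z\big|>d^{-1/4}$ has probability $e^{-\Omega(\sqrt d)}$. Hence
$$\limsup n\|\mathcal E\|_{(u)}^2\le\mathcal R.\tag{7}$$

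Let $\nu_d$ give mass $\mathbb E|\hat\phi(\xi)|^2$ to each frequency $\xi\in(2\pi/\ell)\mathbb Z^d$. By consistency, for every $t\ge0$,
$$\int e^{-t|\xi|^2/(2d)}\,d\nu_d=\mathbb E\,\Gamma(x,x+Z_t)\to e^{-t/2}.$$
By the continuity theorem for Laplace transforms, the image of $\nu_d$ under $\xi\mapsto|\xi|^2/d$ converges weakly to $\delta_1$.

For $s>0$, define the $n\times d^k$ matrix field $J_s$ and the positive semidefinite (PSD) field $A_s$ by
$$J_s=e^{s/2}d^{-k/2}\nabla^kP_s\phi,\qquad A_s=nJ_sJ_s^T.$$
The function $y\mapsto y^{k/2}e^{s(1-y)/2}$ is bounded and continuous on $[0,\infty)$ and equals 1 at $y=1$. So Parseval's identity gives, for fixed $r,s>0$,
$$\mathbb E|J_s|^2\to1,\qquad\mathbb E|J_r-J_s|^2\to0.\tag{8}$$

For periodic random fields of symmetric $n\times n$ matrices, write
$$\langle X,Y\rangle=\tfrac1n\mathbb E\operatorname{tr}XY,\qquad\|X\|_2^2=\langle X,X\rangle,\qquad\|X\|_1=\tfrac1n\mathbb E\operatorname{tr}\sqrt{X^2}.$$
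The operator $T_t$ is self-adjoint, preserves PSD fields, and has norm at most $e^t$ for both norms. By (8) and Cauchy–Schwarz,
$$\|A_s\|_1\to1,\qquad\|A_r-A_s\|_1\to0.\tag{9}$$

### C.2 From the error to derivatives

Differentiating $P_{t-a}|P_af|^2$ in $a$ gives
$$P_t|f|^2=|P_tf|^2+\frac1d\int_0^tP_{t-a}|\nabla P_af|^2\,da.$$
Applying this in the second variable of $H$ yields
$$\|H\|_{(t)}^2\ge\frac1d\int_0^t\|\nabla_yP_a^yH\|_{(t-a)}^2\,da.$$
The same inequality holds in the first variable, because the law of $(x,x+Z_t)$ modulo periods is symmetric.

Apply the inequality to $\mathcal E$, $k$ times in each variable. Let $S=\{a\in(0,\infty)^{2k}:\sum_ia_i<u\}$. For $a\in S$ put
$$r=\sum_{i\le k}a_i,\qquad s=\sum_{i>k}a_i,\qquad t=u-r-s,\qquad\mathcal D=e^{(r+s)/2}d^{-k}\nabla_x^k\nabla_y^kP_r^xP_s^y.$$
The result is
$$ne^u\|\mathcal E\|_{(u)}^2\ge\int_Sne^t\|\mathcal D\mathcal E\|_{(t)}^2\,da.\tag{10}$$

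We expand the square in the integrand. Since $\mathcal D\Gamma=J_r(x)^TJ_s(y)$,
$$ne^t\|\mathcal D\Gamma\|_{(t)}^2=\langle A_r,T_tA_s\rangle.$$
Write $K(x,y)=\mathbb E_we^{iw^T(x-y)}$ with $w\sim N(0,I_d)$. Then $e^t$ times the inner product of $\mathcal D\Gamma$ and $\mathcal DK$ is
$$\int\mathbb E_w\bigg[\Big(\frac{\xi^Tw}d\Big)^{2k}\exp\Big(u-\frac{(r+s)(|\xi|^2+|w|^2)+t|\xi-w|^2}{2d}\Big)\bigg]d\nu_d(\xi).$$
Put $\xi^Tw=|\xi|G$, where $G$ is standard normal. After multiplication by $d^k$, the integrand is $G^{2k}$ times a factor that is bounded by a constant depending on $k,u,r+s$. That factor tends to 1 in measure, because $|\xi|^2/d\to1$, $|w|^2/d\to1$ and $\xi^Tw/d\to0$. So the integral is $((2k-1)!!+o(1))d^{-k}$.

Replacing $\nu_d$ by the Gaussian law gives the same asymptotics for $e^t\|\mathcal DK\|_{(t)}^2$. Hence, for each $a\in S$,
$$0\le ne^t\|\mathcal D\mathcal E\|_{(t)}^2=\langle A_r,T_tA_s\rangle-\kappa+o(1).$$
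By (7), (10) and Fatou's lemma,
$$e^u\mathcal R\ge\int_S\big(\liminf\langle A_r,T_tA_s\rangle-\kappa\big)\,da,\tag{11}$$
and the integrand is nonnegative.

### C.3 Truncation and the limiting spectrum

Let $A=A_{u/2}$. For $r<u/2$, Jensen's inequality gives $A\preceq T_{u/2-r}A_r$. So for $r,s<u/2$,
$$\langle A_r,T_tA_s\rangle=\langle T_{u/2-r}A_r,\,T_{u/2-s}A_s\rangle\ge\|A\|_2^2.$$
These $a$ form a subset of $S$ of positive measure. By (11), $\|A\|_2$ is therefore bounded along a subsequence.

Along a further subsequence, the expected empirical distribution of the eigenvalues of $A$ converges weakly to a law $\pi$ with finite second moment. Its mean is 1, by (9) and uniform integrability. In case (a), $A$ has rank at most $d$, so $\pi(\{0\})\ge1-1/(2\beta)$. Cauchy–Schwarz then gives
$$\int y^2\,d\pi(y)\ge2\beta\qquad\text{in case (a).}\tag{12}$$

For integers $N\ge1$, let $X_N=\min(A,N)$, with the minimum applied to the eigenvalues. On the Fourier mode $\xi$, the operator $T_t$ acts as multiplication by $e^{t\tau}$, where $\tau=1-|\xi|^2/(2d)$. Let $\mu_{d,N}$ be the measure on the compact interval $[-\infty,1]$ that places mass $\|\hat X_N(\xi)\|_2^2$ at $\tau$ for each $\xi$. Thus
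$$\langle X_N,T_tX_N\rangle=\int e^{t\tau}\,d\mu_{d,N}.$$
By a diagonal argument, we may assume that $\mu_{d,N}\to\mu_N$ weakly for each $N$. Let $\mu$ be a weak limit of $\mu_N$ along a sequence $N\to\infty$.

The total mass of $\mu$ is $\int y^2d\pi$. The constant mode satisfies $\mu_{d,N}(\{1\})\ge\langle X_N,I\rangle^2$, and the right side tends to $(\int\min(y,N)\,d\pi)^2$. Since $\{1\}$ is closed,
$$\mu(\{1\})\ge1.\tag{13}$$

Next, let $f(y)=\min(y,N)$. For PSD matrices $X$ and $Y$,
$$\operatorname{tr}(f(X)-f(Y))^2\le\operatorname{tr}\big[(f(X)-f(Y))(X-Y)\big]\le N\operatorname{tr}\sqrt{(X-Y)^2}.$$
The first inequality follows by expanding in the two eigenbases, since $f$ is nondecreasing and 1-Lipschitz. The second holds because $f(X)-f(Y)$ has operator norm at most $N$. With (9), this shows that $\|\min(A_r,N)-X_N\|_2\to0$ for each $r>0$. By positivity,
$$\langle A_r,T_tA_s\rangle\ge\langle\min(A_r,N),\,T_t\min(A_s,N)\rangle\to\int e^{t\tau}\,d\mu_N.$$
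Let $N\to\infty$, substitute in (11), and integrate over $S$ at fixed $t$. This gives
$$e^u\mathcal R\ge\int_0^u\frac{(u-t)^{2k-1}}{(2k-1)!}\Big(\int e^{t\tau}\,d\mu-\kappa\Big)dt.\tag{14}$$

In case (b), $\kappa=0$ and $\int e^{t\tau}d\mu\ge e^t$ by (13). The right side of (14) is then at least $\sum_{j\ge2k}u^j/j!$. This proves (b).

### C.4 The support of the spectrum

**Lemma 4.** *The measure $\mu$ is supported on $[-1,1]$, and $\int\tau\,d\mu\ge0$.*

*Proof.* Fix $\varepsilon>0$. Consider sequences, indexed by $d$, of periodic random fields $\Psi$ whose values are Hilbert–Schmidt operators from some Hilbert space to $\mathbb R^n$. Call such a sequence *admissible* if $\mathbb E|\Psi|^2$ is bounded and
$$\mathbb E|e^{\varepsilon/2}P_\varepsilon\Psi-\Psi|^2\to0.$$
The sequence $J_{u/2}$ is admissible by (8).

Given an admissible $\Psi$, set
$$\Psi'(x)=e^{\varepsilon/2}\big(\Psi(x+Z_\varepsilon)-P_\varepsilon\Psi(x)\big).$$
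We regard this as an operator on square-integrable Hilbert-valued functions of $Z_\varepsilon$, so that $\Psi'\Psi'^T$ includes the average over $Z_\varepsilon$. The map $\Psi\mapsto\Psi'$ has norm at most $e^{\varepsilon/2}$ in mean square and commutes with $P_\varepsilon$. Hence $\Psi'$ is admissible. Also,
$$(T_\varepsilon-1)(n\Psi\Psi^T)=n\Psi'\Psi'^T+n\big[e^\varepsilon(P_\varepsilon\Psi)(P_\varepsilon\Psi)^T-\Psi\Psi^T\big].$$
The last term tends to zero in $\|\cdot\|_1$, by Cauchy–Schwarz.

Fix $j\ge1$ and put $U=(T_\varepsilon-1)^j$. Its norm on $\|\cdot\|_1$ is at most $C=(e^\varepsilon+1)^j$. By induction on $j$, the field $UA$ differs from a PSD field by $o(1)$ in $\|\cdot\|_1$. Since $0\preceq X_N\preceq NI$,
$$\langle X_N,UX_N\rangle=\langle X_N,UA\rangle-\langle X_N,U(A-X_N)\rangle\ge-o(1)-CN\|A-X_N\|_1.$$
As $d\to\infty$,
$$N\|A-X_N\|_1\to N\int(y-N)_+\,d\pi\le\int_{y>N}y^2\,d\pi.$$
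The last integral tends to zero as $N\to\infty$. Therefore
$$\int(e^{\varepsilon\tau}-1)^j\,d\mu\ge0\qquad\text{for all }j\ge1\text{ and }\varepsilon>0.$$

The function $e^{\varepsilon\tau}-1$ is at most $e^\varepsilon-1$. If it were below $-(e^\varepsilon-1)$ on a set of positive measure, its large odd moments would be negative. So $e^{\varepsilon\tau}\ge2-e^\varepsilon$ almost everywhere. Letting $\varepsilon\to0$ along a sequence gives $\tau\ge-1$ almost everywhere. Finally, take $j=1$, divide by $\varepsilon$, and let $\varepsilon\to0$ to get $\int\tau\,d\mu\ge0$. ∎

### C.5 Completion of part (a)

By (13), we can write $\mu=\delta_1+\rho$ with $\rho\ge0$. By (12), the mass $M$ of $\rho$ is at least $\gamma$. Lemma 4 gives $\int\tau\,d\rho\ge-\min(M,1)$. By Jensen's inequality,
$$\int e^{t\tau}\,d\rho\ge Me^{-t/\max(M,1)}\ge\gamma e^{-\vartheta t},$$
where the second step uses that the middle expression increases with $M$. Substituting in (14), with $k=1$ and $\kappa=2\beta$, yields
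$$e^u\mathcal R\ge\int_0^u(u-t)\big(e^t+\gamma e^{-\vartheta t}-2\beta\big)\,dt=h(-1)+\gamma\,h(\vartheta)-\beta u^2.$$
This is the bound in part (a). ∎
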